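# REOPTIMIZATION OF CONSTRAINT SATISFACTION AND SET COVERING PROBLEMS WITH KNOWLEDGE OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

UDC 519.854

**Abstract.** *Suppose that an instance may be studied for an unlimited time and that polynomially many bits about it may be kept. If the core of a finite constraint language $\Gamma$ has a $k$-edge polymorphism, then Min CSP($\Gamma$) on $n$ variables can be reoptimized after the insertion of any $p$ constraints with ratio $O(p^{k-1})$, using $O(n^{k-1})$ stored assignments. For every other finite language, no ratio polynomial in $p$ is attainable unless NP has quasi-polynomial circuits, and no ratio depending only on $p$ is attainable unless NP has circuits of size $2^{o(s)}$ on $s$-bit inputs. For set covering with an $m\times n$ matrix, $mn+1$ stored covers give the ratio $2^p$ after the deletion of any $p$ columns. Exponential growth in $p$ is unavoidable here unless NP has circuits of size $2^{o(s)}$.*

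**Keywords:** *reoptimization, preprocessing, set covering, constraint satisfaction, few subpowers.*

Reoptimization asks how much the work spent on an instance of an NP-hard problem is worth after the instance has changed slightly [1]. Usually, the only thing kept from this work is one optimal solution. Many lower bounds exploit the fact that this solution may be trivial, so they say little about what a better prepared algorithm can do.

We allow arbitrary knowledge of polynomial size. The initial instance $I$ is studied without a time limit, and a string $K(I)$ is stored. Then $p$ elementary changes are made, and a polynomial algorithm must approximate the new optimum. The degrees of both polynomials must be independent of $p$, which excludes a table of answers to all possible changes. For which problems can the approximation ratio be made to depend on $p$ alone?

The following is known when one optimal solution is kept. Weighted set covering is reoptimizable with a constant ratio after the insertion of a fixed number of rows [2], whereas the deletion of a single column leaves it as hard as the original problem [3]. Mikhailyuk [4] stated the ratio $2-1/(\ln m+1)$ for changes of an arbitrary number $p<m$ of entries in one column. This cannot hold in such generality unless P = NP. Indeed, add to any instance a cheapest column consisting of ones and a new row covered only by it. This column alone is optimal. Removing its entries in the old rows restores the original problem, which has no constant-ratio algorithm [5]. The question behind [4], whether a ratio independent of the instance size can survive many changes, is the subject of this paper.

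Richer knowledge has been considered for individual problems. Examples are all optimal tours of a traveling salesman instance [6], preprocessed codes and factor graphs [7, 8], and exact sensitivity oracles for fixed-parameter tractable problems [9]. For minimum constraint satisfaction problems (Min CSP), algebraic conditions for approximation without any knowledge were studied in [10]. We know of no earlier classification of approximate reoptimization for this class.

Our main result (Theorems 1 and 2) is such a classification for the insertion of constraints, over all finite languages on finite domains. Unless NP has quasi-polynomial circuits, a ratio polynomial in $p$ is attainable exactly when the core of the language has an edge polymorphism, i.e., has *few subpowers* [11]. This condition is decidable [12], and it is already known to govern learnability [13, 14]. It holds for bounded-length linear equations over a finite field, where we obtain the ratio $O(p)$, and it fails for Horn clauses. Whenever it fails, the language simulates set covering with deletion of columns. For set covering itself, we obtain the ratio $2^p$ and show, under an exponential circuit assumption, that exponential growth is necessary (Theorems 3 and 4).

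## PRELIMINARY INFORMATION ON REOPTIMIZATION SCHEMES AND CONSTRAINT LANGUAGES

**Definition 1.** A *constraint language* $\Gamma$ is a finite set of nonempty relations on a finite set $D$. An instance $I$ of Min CSP($\Gamma$) is a list of constraints $R(v_1,\dots,v_r)$, $R\in\Gamma$, with positive rational weights, on a set $V$ of $n$ variables. The cost of an assignment $x\in D^V$ is the total weight of the constraints it violates. A *change of order $p$* is a list $J$ of at most $p$ weighted constraints, possibly involving new variables. It produces the instance $I+J$.

**Definition 2.** A *reoptimization scheme of degree $d$ with ratio $g(p)$* consists of

- an arbitrary map $I\mapsto K(I)$ with $|K(I)|=O(|I|^d)$;
- an algorithm that, given $I$, $K(I)$, and a change $J$ of order $p$, returns in time $O((|I|+|J|)^d)$ a solution of the changed instance whose cost is at most $g(p)$ times the optimum.

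In our schemes, $K(I)$ is computable in exponential time. Our lower bounds do not assume that it is computable.

**Definition 3.** An operation on $D$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under its coordinatewise application. It is *idempotent* if it maps $(a,\dots,a)$ to $a$ for every $a\in D$. A language is a *core* if all its unary polymorphisms are bijections.

Restricting $\Gamma$ to the image of a unary polymorphism with the smallest image gives *the core of* $\Gamma$. Applying this polymorphism to an assignment never increases its cost. Hence a language and its core have the same optima and admit the same ratios.

**Definition 4** [11]. For $k\ge2$, an operation $\phi$ of arity $k+1$ is a *$k$-edge operation* if
$$\phi(y,y,x,\dots,x)=\phi(y,x,y,x,\dots,x)=x$$
and $\phi(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in one of the positions $4,\dots,k+1$.

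Edge operations are idempotent. For example, $-x_1+x_2+x_3$ is a 2-edge polymorphism of linear equations.

Since $K(I)$ is arbitrary, lower bounds require assumptions about Boolean circuits. We use the following ones, where $s$ is the input length in bits.

- **(A1)** Some language in NP has no circuits of quasi-polynomial size.
- **(A2)** Some language in NP has no circuits of size $2^{o(s/\log s)}$.
- **(A3)** Some language in NP has no circuits of size $2^{o(s)}$.

Assumption (A2) follows from the nonuniform exponential time hypothesis by the sparsification lemma [15]. Assumption (A3) is stronger than (A2) and is not known to follow from that hypothesis.

## REOPTIMIZATION OF CONSTRAINT SATISFACTION PROBLEMS AFTER INSERTING CONSTRAINTS

The proofs rely on six published facts.

**(F1)** [11, Corollary 3.9], in the form of [16, Lemma 4.1]. A *fork* of $Q\subseteq D^t$ is a triple $(i,a,b)$ such that two tuples of $Q$ agree in the first $i-1$ coordinates and have $a$ and $b$ in the $i$th. Let $Q\subseteq Q'\subseteq D^t$ be closed under a $k$-edge operation. If they have the same forks and the same projections onto all sets of fewer than $k$ coordinates, then $Q=Q'$.

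Each step of a strictly increasing chain of such sets therefore adds a fork or a tuple in one of these projections. The number of steps is at most
$$\ell(t)=t|D|^2+\sum_{j<k}\binom tj|D|^j=O(t^{k-1}).\tag{1}$$

**(F2)** [13]. If $\Gamma$ has an edge polymorphism, then one can decide in polynomial time whether a system of constraints from $\Gamma$ and equations $v=a$, $a\in D$, is satisfiable, and find a solution if it is.

**(F3)** [17]. A nonempty relation closed under all polymorphisms of a language is definable by an existentially quantified conjunction of its relations and equalities.

**(F4)** [18, 12, 11]. Consider the variety generated by the algebra of all polymorphisms of a language. Suppose that, in every algebra of this variety and for all congruences with $\theta_1\cap\theta_2\subseteq\theta$, the conditions
$$(a,b),(a',b')\in\theta_1,\qquad (a,a'),(b,b')\in\theta_2,\qquad (a',b')\in\theta\tag{2}$$
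imply $(a,b)\in\theta$. Then the variety is congruence modular (Gumm), and consequently the language has an edge polymorphism (Barto).

**(F5)** Assignment testers [19]. For every $\delta>0$, there is $\varepsilon>0$ such that every circuit with input $x$ has a polynomial-size 3-CNF $\Theta(x,y)$ with the following properties. If $x$ is accepted, some $y$ satisfies all clauses. If $x$ differs from every accepted input in at least a fraction $\delta$ of the positions, every $y$ violates at least a fraction $\varepsilon$ of the clauses.

**(F6)** Parallel repetition [20]. If a two-prover game with answers of bounded length has value at most $1-\varepsilon$, then its $t$-fold repetition has value at most $2^{-2\gamma t}$. Here $\gamma\in(0,1]$ depends only on $\varepsilon$ and the answer length.

**THEOREM 1.** If the core of $\Gamma$ has a $k$-edge polymorphism, then Min CSP($\Gamma$) has a reoptimization scheme with ratio $O(p^{k-1})$. Its knowledge consists of $O(n^{k-1})$ assignments.

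**Proof.** We may assume that $\Gamma$ itself has the $k$-edge polymorphism $\phi$. Denote by $\langle Z\rangle$ the closure of $Z\subseteq D^V$ under $\phi$.

*The knowledge.* As in the greedy construction of a cheapest basis, let $z_i$ be a cheapest assignment outside $\langle z_1,\dots,z_{i-1}\rangle$. Stop when the closure is $D^V$. By (1), this gives at most $\ell(n)$ assignments, and we store them. Every $y\in D^V$ satisfies
$$y\in\langle z_i:\ \mathrm{cost}(z_i)\le \mathrm{cost}(y)\rangle.\tag{3}$$
Indeed, let $j$ be the least index with $y\in\langle z_1,\dots,z_j\rangle$. Then $y$ was a candidate when each of $z_1,\dots,z_j$ was chosen.

*The algorithm.* Let $P$ be the set of variables of $V$ that occur in $J$, so $|P|=O(p)$. We maintain a set $X$ of discarded constraints, initially empty. Let $Q(X)\subseteq D^P$ consist of the restrictions to $P$ of the assignments that satisfy all constraints of $I$ outside $X$. This set is closed under $\phi$ and can only grow as $X$ grows.

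Form one list of items: the constraints of $J$, valued by their weights, and the assignments $z_i$, valued by their costs in $I$. Process the items in nondecreasing order of value as follows:

- if the item is a constraint, add it to $X$;
- if the item is $z_i$ and $z_i|_P\notin Q(X)$, add to $X$ all constraints of $I$ violated by $z_i$.

At the start and after each item, test whether the constraints of $I+J$ outside $X$ are satisfiable. If they are, output a solution and stop. All tests take polynomial time by (F2).

*The ratio.* Let $y^*$ be optimal for $I+J$, and let $\tau$ be its cost. Suppose that all items of value at most $\tau$ have been processed. Then $Q(X)$ contains $z_i|_P$ for every $z_i$ of cost at most $\tau$. By (3), applied to $y^*|_V$, it contains $y^*|_P$.

Thus some assignment agrees with $y^*$ on $P$ and satisfies the remaining constraints of $I$. Extend it by $y^*$ on the new variables. Every remaining constraint of $J$ has weight greater than $\tau$, so it is satisfied by $y^*$ and hence by this extension. The algorithm therefore stops before processing any item of value greater than $\tau$.

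Each item adds weight at most $\tau$ to $X$. At most $p$ items are constraints. Each assignment that changes $X$ strictly enlarges $Q(X)$, so there are at most $\ell(|P|)$ such assignments. The output violates only constraints in $X$, and its cost is at most
$$(p+\ell(|P|))\,\tau=O(p^{k-1})\,\tau.$$
The theorem is proved.

**THEOREM 2.** Suppose that the core of $\Gamma$ has no edge polymorphism.

(a) Under (A1), Min CSP($\Gamma$) has no reoptimization scheme with ratio polynomial in $p$.

(b) Under (A3), it has no reoptimization scheme with any ratio $g(p)$.

We need three lemmas. A *priced formula* $\Psi(u,\xi)$ is built with AND and OR from literals of the variables $u$ and from unnegated variables $\xi$, which have positive rational prices. Let $\mu(u)$ be the least total price of true variables $\xi$ needed to satisfy $\Psi(u,\cdot)$.

The first lemma adapts the Lund–Yannakakis reduction [21] so that the input enters through only a few literals of each clause.

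**LEMMA 1.** For every $L\in\mathrm{NP}$, there are constants $\kappa\in\mathbb N$ and $\gamma>0$ with the following property. For all $s\ge2$ and $t\ge1$, there are a map $E:\{0,1\}^s\to\{0,1\}^{\kappa s}$, computable by circuits of size $O(s^2)$, and a priced CNF $\Psi(u,\xi)$ of length $s^{O(t)}2^{2^t}$ such that

- every clause contains a priced variable and at most $3t$ literals of $u$;
- $\mu(E(w))\le2$ if $w\in L$, and $\mu(E(w))\ge2\cdot2^{\gamma t}$ if $w\notin L$.

**Proof.** Let $E$ be a linear code of rate $1/\kappa$ and constant relative distance $\delta$. Consider a circuit whose input consists of a word $w'$, a witness, and enough copies of $u$ to occupy at least half of the input. It accepts if the witness proves $w'\in L$ and all the copies equal $E(w')$. If $w\notin L$, every input whose copies equal $E(w)$ is at relative distance at least $\delta/2$ from all accepted inputs.

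Apply (F5), identify the copies of $u$, and denote all other variables by $y$. We obtain a 3-CNF $\Theta(u,y)$ with $s^{O(1)}$ clauses. If $w\in L$, then $\Theta(E(w),\cdot)$ is satisfiable. Otherwise, every $y$ violates a fraction at least $\varepsilon$ of its clauses.

For a fixed $u$, consider the following game. The referee picks a random clause $C$ of $\Theta$ and a random variable $v$ of $C$. The first prover receives $C$ and assigns values to its variables. This answer is *admissible* if it satisfies $C$ and agrees with $u$. The second prover receives $v$ and assigns a value to it. The provers win if the first answer is admissible and the answers agree on $v$.

For $u=E(w)$, the value is 1 if $w\in L$. If $w\notin L$, the second prover's strategy defines some $y$. On every clause violated by $(u,y)$, an admissible answer differs from $y$ on some variable. The value is then at most $1-\varepsilon/3$. By (F6), the $t$-fold game has value at most $2^{-2\gamma t}$, with $\gamma\le1$.

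Let $\bar C$ and $\bar v$ denote questions in the repeated game, and let $\bar a$ and $\bar b$ denote answers. Introduce variables $\xi_{\bar C,\bar a}$ of price $\Pr[\bar C]$, variables $\xi_{\bar v,\bar b}$ of price $\Pr[\bar v]$, and a variable $\xi_*$ of price $2^{t+1}$. For every possible pair $(\bar C,\bar v)$, every assignment $\beta$ to the variables of $u$ occurring in $\bar C$, and every $Y\subseteq\{0,1\}^t$, put into $\Psi$ the clause
$$[u\text{ disagrees with }\beta]\ \vee\bigvee_{\substack{\bar a\text{ admissible for }\beta\\ \bar a|_{\bar v}\in Y}}\xi_{\bar C,\bar a}\ \vee\ \bigvee_{\bar b\notin Y}\xi_{\bar v,\bar b}\ \vee\ \xi_*.$$
The first term is a disjunction of at most $3t$ literals. The length of $\Psi$ is as claimed.

If $w\in L$, make true the variables that correspond to a winning strategy. They satisfy every clause and have total price 2.

Let $w\notin L$, and take a satisfying assignment of price $\pi$. If $\xi_*$ is true, then $\pi\ge2\cdot2^{\gamma t}$. Otherwise, let $\Lambda(\bar C)$ and $\Lambda(\bar v)$ be the lists of answers whose variables are true. The expectation of $|\Lambda(\bar C)|+|\Lambda(\bar v)|$ is $\pi$.

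The clause with $Y=\Lambda(\bar v)$ and $\beta$ taken from $u$ shows that the two lists contain a winning pair of answers. Provers who answer at random from their lists thus win with probability at least
$$\mathbb E\,\frac1{|\Lambda(\bar C)|\,|\Lambda(\bar v)|}\ \ge\ \mathbb E\,\frac4{(|\Lambda(\bar C)|+|\Lambda(\bar v)|)^2}\ \ge\ \frac4{\pi^2},$$
where the last step is Jensen's inequality. Hence $\pi\ge2\cdot2^{\gamma t}$. The lemma is proved.

Next we encode $u$ by a small number of changes. For $q\le\kappa s$, split the positions of $u$ into $q$ nonempty blocks of length at most $h=\lceil\kappa s/q\rceil$. Introduce a *selector* $\eta_{i,\sigma}$ for every block $i$ and every binary string $\sigma$ on this block. In a priced formula, replace each literal "$u_j=b$", where $j$ lies in block $i$, by
$$\bigwedge_{\sigma:\ \sigma_j\ne b}\eta_{i,\sigma}.\tag{4}$$
The result is a monotone formula $\Phi(\eta,\xi)$.

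Let $F(u)$ be the set of the $q$ selectors that describe the blocks of $u$. If exactly these selectors are false, then (4) equals the literal it replaced. By monotonicity, **$\mu(u)$ is the least price of satisfying $\Phi$ with all selectors in $F(u)$ false.**

In Lemmas 2 and 3, $\Gamma$ is a core without an edge polymorphism, so $|D|\ge2$. Let $\Gamma^*$ be $\Gamma$ together with all one-element unary relations. Lemma 2 constructs an equality that can be switched off. It is a compact form of the pentagon construction of [22], which was combined with Barto's theorem in [14] to prove hardness of learning.

**LEMMA 2.** There are tuples $\mathbf0,\mathbf1\in D^{D\times D}$ and a ternary relation $H$ on $D^{D\times D}$, definable from $\Gamma^*$ as in (F3), such that

(i) $(\mathbf0,a,a)\in H$ and $(\mathbf1,a,b)\in H$ for all $a,b\in\{\mathbf0,\mathbf1\}$;

(ii) $\mathbf0$ and $\mathbf1$ are not connected in the undirected graph whose edges are the pairs $\{a,b\}$ with $(\mathbf0,a,b)\in H$.

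**Proof.** View the elements of $D^{D\times D}$ as binary operations, and let $\mathbf0$ and $\mathbf1$ be the first and second projections. Let $H$ consist of the triples of binary operations
$$\bigl(f(x,x,y,y,y,y),\ \ f(x,y,x,y,x,y),\ \ f(x,y,x,y,y,x)\bigr),$$
where $f$ ranges over the 6-ary polymorphisms of $\Gamma^*$. This relation is closed under the polymorphisms of $\Gamma^*$, so (F3) applies. Taking for $f$ the six projections gives (i).

Suppose that (ii) fails. Take an algebra in the variety generated by the polymorphism algebra of $\Gamma^*$, congruences with $\theta_1\cap\theta_2\subseteq\theta$, and elements satisfying (2). All operations of this algebra are idempotent. Let $(\mathbf0,f_1,f_2)\in H$ be given by $f$, so that the identity $f(x,x,y,y,y,y)=x$ holds. Put
$$v_1=f(a,b,a',b',a',b'),\qquad v_2=f(a,b,a',b',b',a').$$
Since $(a',b')\in\theta$, we have $(v_1,v_2)\in\theta$.

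Modulo $\theta_1$, each $v_i$ equals $f(a,a,a',a',a',a')=a$, and so does $f_i(a,b)$ by idempotence. Modulo $\theta_2$, each $v_i$ equals $f_i(a,b)$. Thus $(v_i,f_i(a,b))\in\theta_1\cap\theta_2\subseteq\theta$, and therefore $(f_1(a,b),f_2(a,b))\in\theta$.

Following a path from $\mathbf0$ to $\mathbf1$, we obtain $(a,b)\in\theta$. By (F4), $\Gamma^*$ has an edge polymorphism, a contradiction. The lemma is proved.

**LEMMA 3.** There is a constant $B=B(\Gamma)$ with the following property. For every formula $\Phi$ obtained by substitution (4) and every integer $W>0$, there is an instance $I$ of Min CSP($\Gamma$), and for each $u$ a change $J_u$ of order $Bq$, such that
$$\min\{\mu(u),W\}\le\mathrm{opt}(I+J_u)\le B\mu(u).$$
The size of $I$ is polynomial in the length of $\Phi$, the number of selectors, and $\log W$. The change $J_u$ is the union of fixed lists of constraints, one for each selector in $F(u)$.

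**Proof.** We first simulate constants in the standard way. Introduce an anchor variable $o_a$ for every $a\in D$. Impose the constraint $R(o_{a_1},\dots,o_{a_r})$ with weight $W$ for every tuple $(a_1,\dots,a_r)\in R\in\Gamma$.

An assignment satisfying these constraints defines a unary polymorphism $a\mapsto o_a$. Since $\Gamma$ is a core, this is an automorphism. Applying its inverse preserves the cost, so we may assume that $o_a=a$ for all $a$.

To *pin* a variable $v$ to $a$, copy the anchor constraints that contain $o_a$, with $v$ in place of $o_a$. They hold if $v=a$. Conversely, if they hold, then the map that sends $a$ to the value of $v$ and fixes all other elements is a polymorphism. It must be a bijection, so $v=a$. Pinning a group of $|D|^2$ variables takes at most $B=|D|^2\sum_{R\in\Gamma}|R|$ constraints.

Represent $\Phi$ by a network with two poles. An occurrence of a variable is an edge labeled by this variable, OR is series connection, and AND is parallel connection. By induction, $\Phi$ is true exactly when the edges with false labels do not connect the poles.

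Give every vertex of the network and every variable $\eta_{i,\sigma}$ or $\xi_i$ its own group of variables indexed by $D\times D$. Form $I$ as follows:

- for each edge, impose $H$ on the groups of its label and its two ends;
- pin the groups of the two poles to $\mathbf0$ and $\mathbf1$, respectively;
- pin the group of every priced variable to $\mathbf0$.

Here $H$ is replaced by its definition, constants are implemented by pins, and equalities are implemented by merging variables. Each constraint in the third item has weight equal to the price of the corresponding variable. All other constraints have weight $W$. The change $J_u$ pins the groups of $F(u)$ to $\mathbf0$, with weight $W$.

Take a cheapest satisfying assignment of $\Phi$ with $F(u)$ false. Give the groups of true variables the value $\mathbf1$ and those of false variables the value $\mathbf0$. Give a vertex the value $\mathbf0$ if it is reachable from the first pole along edges with false labels, and $\mathbf1$ otherwise. By Lemma 2(i), this extends to an assignment that violates only pins of true priced variables. Its cost is at most $B\mu(u)$.

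Conversely, take an assignment of cost less than $W$, normalized so that $o_a=a$. Declare a variable of $\Phi$ true if its group differs from $\mathbf0$. The selectors in $F(u)$ are false. By Lemma 2(ii), edges with false labels do not connect the poles, so $\Phi$ is true. Every true priced variable has a violated pin constraint, and hence the cost is at least $\mu(u)$. The lemma is proved.

**Proof of Theorem 2.** Assume that $\Gamma$ is a core and has a scheme of degree $d$ with ratio $g$. Let $L\in\mathrm{NP}$. Apply Lemma 1 with a constant $t\ge1/\gamma$. Then $\Psi$ has length $s^{O(1)}$, and $\mu(E(w))$ is at most 2 for $w\in L$ and at least 4 otherwise.

We enlarge the gap by composing the formula with itself, as in [23]. Put $\Psi_1=\Psi$. Obtain $\Psi_{r+1}$ from $\Psi$ by replacing each $\xi_i$ with a copy of $\Psi_r$. This copy has the same variables $u$ and its own priced variables, whose prices are multiplied by the price of $\xi_i$. All occurrences of $\xi_i$ receive the same copy.

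Different copies have disjoint priced variables, so the least price for $\Psi_r$ is $\mu(u)^r$. The length of $\Psi_r$ is $s^{O(r)}$.

Apply substitution (4) to $\Psi_r$, and then Lemma 3 with $W=4^r$. We obtain an instance $I$ of size $2^{O(s/q+r\log s)}$ that does not depend on $w$. For $u=E(w)$, the optimum of $I+J_u$ is at most $B2^r$ if $w\in L$ and at least $4^r$ otherwise.

Choose the least $r$ with $2^r>B\,g(Bq)$. Then the cost of the scheme's output is less than $4^r$ exactly when $w\in L$. Wire $I$ and $K(I)$ into a circuit that computes $J_{E(w)}$, runs the algorithm, and makes this comparison. It decides $L$ on inputs of length $s$ and has size
$$2^{O(d(s/q+r\log s))}.\tag{5}$$
For large $s$, the constant in the exponent does not depend on $q$, $r$, or the scheme.

If $g$ is polynomial, take $q=\kappa s$. Then $r=O(\log s)$, and (5) is $2^{O(\log^2s)}$. This contradicts (A1).

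For an arbitrary $g$, take $q$ to be a large constant. Then $r$ is constant, and (5) is $2^{O(ds/q)}s^{O(1)}$. Since $q$ can be arbitrarily large, $L$ has circuits of size $2^{o(s)}$. This contradicts (A3). The theorem is proved.

## REOPTIMIZATION OF THE SET COVERING PROBLEM AFTER DELETING COLUMNS

An instance consists of an $m\times n$ Boolean matrix $A=\{a_{ij}\}$ and column costs $c_j>0$. A cover is a set $S$ of columns that has a one in every row, and $c(S)$ is its total cost. A change of order $p$ now deletes a set $F$ of at most $p$ columns such that a cover still exists.

Rows may contain arbitrarily many ones, so this problem does not correspond to a finite language. Its behavior lies between the cases of Theorems 1 and 2.

**THEOREM 3.** For every integer $\nu\ge1$, set covering has a reoptimization scheme of degree $O(\nu)$ with ratio $\min\{2^p,(3\nu)^{p/\nu}\}$. It stores $O((mn+1)^\nu)$ covers of subsets of rows. For $\nu=1$, it stores at most $mn+1$ of them.

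**Proof.** The construction resembles a fault-tolerant lookup tree [9]. To keep its size independent of $p$, we let each row follow only one path.

For a set $T_0$ of columns, define the *table with base $T_0$* as follows. Each set $T\supseteq T_0$ of columns has a set $U_T$ of rows. Initially, $U_{T_0}$ contains all rows and the other sets $U_T$ are empty. Process the sets $T$ in order of increasing cardinality, and call $T$ a *node* if $U_T$ is nonempty at its turn. If the columns outside a node $T$ cover $U_T$, we

- store a cheapest cover $S_T$ of $U_T$ that avoids $T$;
- add each row $i\in U_T$ to $U_{T'}$, where $T'=T\cup\{j\in S_T:a_{ij}=1\}$.

Since $T'\supsetneq T$, every row follows one strictly increasing chain of nodes. Hence the table has at most $mn+1$ nodes.

Let $F\supseteq T_0$ be deleted, and let $S^*$ be an optimal cover avoiding $F$. For every node $T\subseteq F$, the set $S^*$ covers $U_T$ and avoids $T$. Thus $S_T$ exists and $c(S_T)\le c(S^*)$. Put
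$$S=\bigcup_{\text{nodes }T\subseteq F}(S_T\setminus F).\tag{6}$$

The chain of any row $i$ starts inside $F$ and cannot end inside $F$. It therefore has a step from $T\subseteq F$ to $T'\not\subseteq F$. At this step, $S_T$ contains a column outside $F$ that covers $i$. Hence $S$ is a cover, and its ratio is at most the number of nodes contained in $F$. With $T_0=\varnothing$, this gives the ratio $2^p$ and proves the case $\nu=1$.

For general $\nu$, store $\nu$ levels of tables. The first level is the table with base $\varnothing$. The bases of each subsequent level are the nodes of the preceding one. This gives $O((mn+1)^\nu)$ covers.

Given $F$, we may take $p=|F|$. Start with the first table. As long as the current table, with base $T_0$, has a node $T\subseteq F$ with $|T\setminus T_0|>p/\nu$, pass to the table with base $T$. This can happen at most $\nu-1$ times. In the final table, the number of nodes contained in $F$ is at most
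$$\sum_{i\le p/\nu}\binom pi\le\nu^{p/\nu}\Bigl(1+\frac1\nu\Bigr)^p\le(3\nu)^{p/\nu},$$
and it is also at most $2^p$. Return (6) for this table. The theorem is proved.

**THEOREM 4.** (a) Under (A3), there is a constant $\lambda>0$ such that every scheme of degree $d$ for set covering has ratio $g(p)\ge2^{\lambda p/d-2}$ for all $p$.

(b) Under (A2), set covering has no scheme with ratio $2^{o(\sqrt p)}$.

**Proof.** Let $L$ be the language given by the assumption. Take $\Psi$ from Lemma 1 and apply substitution (4) with $q=p$. By distributivity, each clause becomes a conjunction of at most $2^{3th}$ clauses without negations.

Let these clauses be the rows of a matrix, and let the variables be its columns. A priced variable costs its price, and a selector costs $1/(p2^h)$. This instance does not depend on $w$ and has size $2^{O(ts/p+t\log s+2^t)}$.

For $u=E(w)$, delete the $p$ columns $F(u)$. A cover still exists, since every row contains a priced variable. All selectors together cost at most 1, so the new optimum lies between $\mu(u)$ and $\mu(u)+1$. It is at most 3 for $w\in L$ and at least $2\cdot2^{\gamma t}$ otherwise.

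Consequently, if $g(p)<2^{\gamma t-1}$, the cost of the scheme's output decides whether $w\in L$. As in the proof of Theorem 2, we obtain circuits of size
$$2^{O(d(ts/p+t\log s+2^t))},\tag{7}$$
where, for large $s$, the constant in the exponent depends only on $L$.

(a) There is $\delta>0$ such that $L$ requires circuits larger than $2^{\delta s}$ for infinitely many $s$. Fix $p$ and put $t=\lfloor\zeta p/d\rfloor$. Here $\zeta>0$ depends only on $L$ and is so small that (7) is below $2^{\delta s}$ for all large $s$. If $t\ge1$, we must have $g(p)\ge2^{\gamma t-1}$. If $t=0$, the same inequality follows from $g(p)\ge1$. Since $\gamma\le1$ in the proof of Lemma 1, the claim holds with $\lambda=\gamma\zeta$.

(b) Take $t=\lfloor\frac12\log_2s\rfloor$ and $p=\lceil M\log_2^2s\rceil$ for a constant $M$. If $g(p)=2^{o(\sqrt p)}$, then $g(p)<2^{\gamma t-1}$ for all large $s$. The bound (7) becomes $2^{O(ds/(M\log s))}$. Since $M$ is arbitrary, this contradicts (A2). The theorem is proved.

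Thus, under (A3) and for sufficiently large $d$, the best ratio at degree $d$ lies between $2^{\Omega(p/d)}$ and $2^{O((p\log d)/d)}$.

The changes of individual entries considered in [4] are much cheaper than deletions of columns. For each $p\le m$, store a cheapest set $S_p$ of columns that leaves at most $p$ rows uncovered. After any $p$ entries change, the new optimal cover misses at most $p$ rows of the old matrix, so $c(S_p)$ does not exceed the new optimum. The set $S_p$ misses at most $2p$ rows of the new matrix. Covering these greedily [24] gives the ratio $2+\ln(2p)$.

Two questions remain open. We do not know whether the exponent $k-1$ in Theorem 1 is best possible, and our classification does not cover the removal of constraints.
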